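# Dynamical Rigidity of Quantum Chaotic Ground States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the mean probability that the ground state of $H_0+\lambda H_1$ survives a sweep of $\lambda$ from $0$ to $\infty$ at constant speed $v$. Here $H_0,H_1$ are independent matrices of large dimension $D$ from the Gaussian orthogonal (GOE) or unitary (GUE) ensemble. The typical fidelity susceptibility at the spectral edge, $g\sim D^{1/3}$, suggests a common adiabatic threshold $v\sim D^{-5/6}$. We prove that the threshold is $D^{-7/6}$ for the GOE and $D^{-1}$ for the GUE. The mean fidelity is a function of the ratio $\nu$ of the speed to this threshold, up to an additive error that vanishes as $D\to\infty$ uniformly over all $v>0$. For the GOE this function has a square-root cusp at zero and is of order $\nu^{-3/8}$ at large $\nu$. For the GUE it equals $1/(1+\nu/\pi)$. The uniformity rests on a locality estimate that holds for every state and at every driving speed.

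## I. Introduction

The lowest states of a random Hamiltonian respond unusually weakly to perturbations. Their fidelity susceptibility is of order $D^{1/3}$ [1,2], compared with $D$ in the bulk [3]. Telles de Miranda and Micklitz [1] found that this scale is common to the orthogonal ($\beta=1$) and unitary ($\beta=2$) classes, whereas the tail $g^{-(3+\beta)/2}$ of the distribution depends on symmetry. These results concern static, infinitesimal perturbations. Does a chaotic ground state also survive a finite change of the Hamiltonian, and how slowly must the change be made?

The usual criterion compares $v\sqrt g$ with the gap $D^{-2/3}$ and gives $v\ll D^{-5/6}$ in both classes. A finite sweep, however, covers about $D^{1/6}$ correlation lengths and therefore samples the tail of $g$.

Wilkinson [4] described slow driving in the bulk by Landau–Zener transitions, treated as independent and incoherent. Mitchell *et al.* [5] applied his rate to ground states, and inserting the edge scales into their formula suggests the exponent $7/6$ for the GOE. Faster driving has been studied by field theory [6] and numerically [7]. These treatments are not proofs. Rigorous adiabatic theorems [8] give sufficient conditions for survival, but they do not show that a faster sweep fails, since population that leaves the ground state may return coherently.

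Our main result is the limiting mean fidelity at **every** speed, for both ensembles. It shows that symmetry changes the exponent of the threshold, and that no faster constant speed restores the ground state.

Two arguments are central. First, the state spends very little total time on any fixed edge eigenvector once the parameter has moved away from that eigenvector. This holds however complicated the evolution is, so the width of one avoided crossing can be varied without affecting the distant past or future. Second, the dynamical phase is singular in that width, and averaging over the width removes interference. Incoherence is thus derived from the Schrödinger equation.

Section II defines the model and states the theorem. Section III proves it from four propositions and evaluates the result for the GOE and GUE. Section IV compares with earlier work, and Sec. V concludes. The propositions are proved in the appendices.

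## II. Driven Gaussian ensembles

Let $H_0,H_1$ be independent with density proportional to $\exp(-\beta D\operatorname{tr}H^2/4)$. We solve
$$iv\,\partial_\lambda\psi=(H_0+\lambda H_1)\psi,\qquad\lambda\ge0,\tag{1}$$
starting from the ground state of $H_0$. The *fidelity* $F$ is the limit, as $\lambda\to\infty$, of the weight of $\psi$ on the instantaneous ground state.

To pass to edge units, put $L=D^{1/6}$ and $\lambda=\tan(s/L)$, with $0\le s<s_\infty=\pi L/2$. Up to a scalar phase, Eq. (1) becomes $i\varepsilon\psi'=\mathcal H\psi$, where
$$\mathcal H(s)=L^4\Big(H_0\cos\frac sL+H_1\sin\frac sL+2\Big),\qquad\varepsilon(s)=vL^5\cos^3\frac sL.\tag{2}$$
Its propagator is $U(s',s)$. We write $e_1<e_2<\dots$ for the levels, which are almost surely simple for all $s$, and $u_k,P_k$ for the eigenvectors and projectors. The gap on *bond* $k$ is $\Delta_k=e_{k+1}-e_k$. The limit $F$ exists because $|\partial_s\langle\psi,P_1\psi\rangle|\le\|P_1'\|$.

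The process $\mathcal H$ is stationary, and $V=\mathcal H'(s)$ is independent of $\mathcal H(s)$. In the eigenbasis at a fixed point $\bar s$, with $\Lambda=\operatorname{diag}(e_j)$ and $\theta=t/L$,
$$\mathcal H(\bar s+t)=\Lambda\cos\theta+VL\sin\theta+2L^4(1-\cos\theta).\tag{3}$$
Here $V$ is Gaussian with off-diagonal variance one. The relative velocity
$$\mathbf a_k=(a_\parallel,a_\perp)=(V_{k+1,k+1}-V_{kk},\,2V_{k,k+1})\in\mathbb R^{1+\beta}$$
has independent centered Gaussian components of variance $4/\beta$.

The small-gap amplitudes
$$\kappa_k=\lim_{x\to0}\lim_{D\to\infty}(\beta+1)x^{-\beta-1}\,\mathbb P(\Delta_k\le x)$$
exist and lie in $(0,\infty)$, by Lemma 3 below. They fix the algebraic tail of the nearest-level term $|V_{k,k+1}|^2/\Delta_k^2$ in $g/D^{1/3}$. Define $r_0=0$ and
$$r_k=\frac{2^{7/4}\Gamma(7/4)}{\pi}\kappa_k\quad(\beta=1),\qquad r_k=\frac3\pi\kappa_k\quad(\beta=2).\tag{4}$$
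Let $n_k(\tau)$ be the law of the walk that starts at $1$ and crosses bond $k$ in either direction at rate $r_k$:
$$\dot n_k=r_k(n_{k+1}-n_k)+r_{k-1}(n_{k-1}-n_k).\tag{5}$$

**Theorem.** *Let $\beta\in\{1,2\}$, and set*
$$v_\beta=D^{-\frac56-\frac1{3\beta}},\qquad f_\beta(\nu)=n_1(c_\beta\nu^{\beta/2}),\qquad c_\beta=\int_0^{\pi/2}\cos^{3\beta/2}\theta\,d\theta.$$
*Then, for the sweep (1),*
$$\lim_{D\to\infty}\ \sup_{v>0}\big|\mathbb EF-f_\beta(v/v_\beta)\big|=0.\tag{6}$$

*(a) For the GOE, $1-f_1(\nu)\sim c_1r_1\sqrt\nu$ as $\nu\to0$, and $f_1(\nu)\asymp\nu^{-3/8}$ as $\nu\to\infty$.*

*(b) For the GUE, $\kappa_k=k/2$ and $f_2(\nu)=1/(1+\nu/\pi)$.*

*In particular, $F\to1$ in probability if and only if $v/v_\beta\to0$, and $F\to0$ in probability if and only if $v/v_\beta\to\infty$.*

The symbol $\asymp$ denotes two-sided bounds by constants. We write $X\prec Y$ if, for all $\alpha,C>0$, $|X|\le D^\alpha Y$ with probability at least $1-D^{-C}$ for large $D$. Our bounds of this kind are made uniform in continuous parameters by a polynomially fine grid. "With high probability" means with probability tending to one.

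We use three results on a single Gaussian matrix.

**Rigidity and local law [11].** We have $|e_j-\bar e_j|\prec\hat\jmath^{-1/3}$, where $\hat\jmath=\min(j,D+1-j)$ and $\bar e_j\asymp j^{2/3}$ are the rescaled semicircle quantiles. Consequently, for $\operatorname{Im}z=1$,
$$\operatorname{tr}(\mathcal H-z)^{-1}=L^2m+O_\prec(1),\qquad L^4(1-m)^2/m=-z,\quad|m|\le1.\tag{7}$$

**Edge limit [12].** Any finite number of the lowest levels converge in law to the reflected Airy$_\beta$ points $e_k^\infty$. These have joint densities, and $e_k^\infty/k^{2/3}\to(3\pi/2)^{2/3}$ almost surely.

**Empty intervals.** For every $b$ there is $c_b'>0$ such that, for $-b\le x<y$,
$$\mathbb P\big(\text{no }e_k^\infty\in(x,y)\big)\le\exp\Big(-c_b'\int_x^y\sqrt{1+|u|}\,du\Big).\tag{8}$$
For $\beta=2$ this is the bound $\det(1-K_{\rm Ai})\le e^{-\operatorname{tr}K_{\rm Ai}}$. It transfers to $\beta=1$ because every second point in the union of independent $\mathrm{GOE}_D$ and $\mathrm{GOE}_{D+1}$ spectra forms a $\mathrm{GUE}_D$ spectrum [13].

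## III. Ground-state fidelity for Gaussian random ensembles

Write $\nu=v/v_\beta$. It suffices to prove Eq. (6) along sequences for which $\nu$ has a limit in $[0,\infty]$ and $v$ stays on one side of $D^{-5/12}$. The values $f_\beta(0)=1$ and $f_\beta(\infty)=0$ follow from (a) and (b), which are proved at the end of this section.

**Fast sweeps.** For $v\ge D^{-5/12}$ we use a hybrid argument of the kind introduced in Ref. [14]. Put $\lambda_1=D^{1/5}$. The range $\lambda\ge\lambda_1$ has length at most $D^{-1/30}$ in $s$. On it, $\Delta_1\ge D^{-1/100}$ with high probability, so $\int\|P_1'\|\,ds\to0$ by Eq. (A1). Hence $F=|\langle\phi,\psi(\lambda_1)\rangle|^2+o(1)$, where $\phi$ is the ground state of $H_1$.

Exchanging the first and $j$th eigenvectors of $H_0$ preserves its law. For fixed $j$ it changes $H_0$ by $O_\prec(D^{-2/3})$, and the propagator $U$ up to $\lambda_1$ by $O_\prec(D^{-2/3}\lambda_1/v)=o(1)$. Thus $\mathbb EF=\mathbb E|\langle\phi,Uu_j(0)\rangle|^2+o(1)$ for each fixed $j$. These overlaps sum to at most one, so $\mathbb EF\to0$.

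**The final window.** From now on $v<D^{-5/12}$. We analyze a window $0\le\tau\le T$ at the end of the sweep, where $\tau=(s_\infty-s)/\ell$. Put $\delta=\ell^{-1/\beta}$ and $\varepsilon=\delta^2\chi(\tau)$.

- If $\nu$ is bounded, take $\ell=L$ and $T=\pi/2$. The window is the whole sweep, and $\chi=\nu\sin^3\tau$.
- If $\nu\to\infty$, take $\ell=L\nu^{-1/(3+2/\beta)}$ and a large fixed $T$. Then $L^{1/10}\le\ell\ll L$ and $\chi\to\tau^3$. The evolution before the window may be far from adiabatic.

Fix a number of levels $K$. For a small absolute constant $c_0>0$, define
$$\zeta=\delta^{c_0},\qquad\eta=\delta/\zeta,\qquad t_0=\delta/\zeta^3,\qquad\rho=\zeta^4,\qquad\ell_0=\zeta^{15}\ell.$$
A *crossing* on bond $k\le K$ is a local minimum of $\Delta_k$ at which $w=\Delta_k\le\eta$, $a=|\mathbf a_k|\ge\zeta$, and $\Delta_j\ge\zeta$ for the other $j\le K+1$. Its marks are $\tau$, $k$, $y=w/\delta$ and $a$. Its Landau–Zener probability is $p=\exp[-\pi y^2/(2a\chi)]$.

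**Proposition 1.** *For each $A\ge1$, the crossings with $y\le A$ converge in law to a Poisson process. Its intensity on bond $k$ is*
$$d\mathfrak m=b_\beta\kappa_k\,a\,y^{\beta-1}\,d\tau\,dy\,\mathbb P(|\mathbf a_k|\in da),\qquad b_1=\tfrac1\pi,\quad b_2=\tfrac12.$$
*Moreover, $\mathbb E\sum_{y>A}\sqrt p\le C/A^2$, with $C$ independent of $A$ and $D$.*

Integrating over $y$ and $a$ gives, for every $j>0$,
$$\int_{y,a}p^j\,d\mathfrak m=j^{-\beta/2}\,r_k\,\chi^{\beta/2}\,d\tau.\tag{9}$$

**Proposition 2.** *Suppose $\nu\ge\zeta^3$. With high probability, the following holds for all $s,s'<s_\infty$ in the window at distance at least $t_0$ from every crossing. Single out at most one crossing between them, and let $\Sigma$ be the sum of $\sqrt p$ over the others between them. Then, for $k\le K$,*
$$\Big\|U(s',s)u_k(s)-\sum_{l\le K+1}S_{lk}u_l(s')\Big\|\le C\Sigma+o(1).$$
*The matrix $|S_{lk}|^2$ is the identity, except for a block $\begin{pmatrix}1-p&p\\p&1-p\end{pmatrix}$ on the bond singled out. In this formula $u_{K+1}(s')$ stands for some unit vector orthogonal to the first $K$ levels.*

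The next estimate controls the part of the sweep that Proposition 2 does not describe.

**Proposition 3 (locality).** *Fix $k$, $c>0$ and a deterministic point $\bar s$. Let $I$ be an interval on which $t_1\le|s-\bar s|\le\pi L/2$, where $t_1\ge D^c$. Simultaneously for all continuous $\varepsilon>0$ and all normalized solutions of $i\varepsilon\psi'=\mathcal H\psi$,*
$$\int_I|\langle u_k(\bar s),\psi(s)\rangle|^2\,\frac{ds}\varepsilon\prec\frac1{t_1^2}+\int_I\frac{ds}{\varepsilon\,|s-\bar s|^4}.\tag{10}$$

Now fix equally spaced points $0<\tau_0<\dots<\tau_N=T$. Put $s_j=s_\infty-\tau_j\ell$ and $U_j=U(s_{j-1},s_j)$. Starting from $q^0=(1,0,\dots,0)\in\mathbb R^K$, propagate weights backwards in $s$ without interference:
$$q_l^j=\sum_{k\le K}q_k^{j-1}\,|\langle u_k(s_{j-1}),U_ju_l(s_j)\rangle|^2,\qquad X_j=\sum_{k\le K}q_k^jP_k(s_j).$$

**Proposition 4 (no interference on average).** *Suppose $\nu$ has a limit in $(0,\infty]$. For $l<l'\le K$ and each $j\ge1$, the quantity*
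$$Z=\langle U_jP_l\psi,\ X_{j-1}U_jP_{l'}\psi\rangle,$$
*with $\psi$ and the projectors taken at $s_j$, satisfies $\mathbb EZ\to0$.*

We also need the following bounds, proved in Appendix A.

**Lemma 1.** *We have $\inf_{k\ge1}r_k>0$ and $\sum_{n\le k<2n}r_k^{-1}\ge cn^{(2-\beta)/3}$. For $\beta=1$, also $\sum_{k\le n}r_k^{-1}\le Cn^{1/3}$.*

Let $h_K$ be the probability that the walk (5) reaches $K+1$ by a fixed time $T'$. The time it spends at $k$ before first jumping to $k+1$ is exponential with rate $r_k$, independently for each $k$. Hence, for every $\mu>0$,
$$h_K\le e^{\mu T'}\prod_{k\le K}(1+\mu/r_k)^{-1}.$$
By Lemma 1, each dyadic block contributes a factor at most $(1+c\mu)^{-1}$. Taking $\mu$ large gives $h_K=O(K^{-2})$, so the walk does not explode. Each block also contains an index with $r_K\le CK$. We take $K$ along these indices, so that
$$r_Kh_K\to0.\tag{11}$$

**Proof of Eq. (6).** Suppose first that $\nu\to0$. Then $\sum\sqrt p\to0$ in probability by Proposition 1, and Proposition 2 gives $F\to1$. The case $\nu<\zeta^3$ is treated at the end of Appendix C.

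Now let $\nu$ have a nonzero limit. By Propositions 1 and 2, replacing $\mathbb EF$ by $\mathbb E\langle\psi,X_0\psi\rangle_{s_0}$ causes an error that vanishes as $D\to\infty$ and then $\tau_0\to0$.

We have $\langle\psi,X_{j-1}\psi\rangle_{s_{j-1}}=\|X_{j-1}^{1/2}U_j\psi(s_j)\|^2$. Projecting $\psi(s_j)$ onto the first $K$ levels changes this by at most $2\sqrt{\gamma_j}$, where
$$\gamma_j=\|X_{j-1}^{1/2}U_jP_{>K}\|_{\rm HS}^2=\sum_k(q_k^{j-1}-q_k^j).$$
After the projection, the diagonal terms give $\langle\psi,X_j\psi\rangle_{s_j}$. The other terms vanish on average by Proposition 4. Therefore
$$\Big|\mathbb E\langle\psi,X_0\psi\rangle_{s_0}-\mathbb E\sum_kq_k^N|\langle u_k,\psi\rangle|^2_{s_N}\Big|\le2\,\mathbb E\sum_j\sqrt{\gamma_j}+o(1).\tag{12}$$

Let $D\to\infty$, then $N\to\infty$, then $A\to\infty$. Two crossings with $y\le A$ share a step with limiting probability $O(1/N)$. This event is negligible because $\sum_j\sqrt{\gamma_j}\le\sqrt N$. The crossings with $y>A$ cause a total mean error $O(A^{-2})$, independently of $N$.

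By Propositions 1 and 2, the weights therefore become a process $q(\tau)$ in which each Poisson point exchanges a fraction $p$ between $q_k$ and $q_{k+1}$, with $q_{K+1}$ held at zero. By Eq. (9), $\mathbb Eq$ solves Eq. (5), killed at $K+1$, up to the time $T'=\int_{\tau_0}^T\chi^{\beta/2}d\tau$.

In this limit, $\mathbb E\sum_j\sqrt{\gamma_j}$ is at most
$$2^{\beta/2}r_K\int_{\tau_0}^T\sqrt{\mathbb Eq_K}\,\chi^{\beta/2}d\tau\le2^{\beta/2}\sqrt{T'r_Kh_K}.$$
Here we used Cauchy–Schwarz and $h_K=r_K\int\mathbb Eq_K\,\chi^{\beta/2}d\tau$. By Eq. (11), the right side of Eq. (12) vanishes as $K\to\infty$.

If $\nu$ is bounded, then $s_N=0$ and $\psi(0)=u_1(0)$. The second expectation in Eq. (12) is then $\mathbb Eq_1^N$, which tends to $n_1(T')$. Letting $\tau_0\to0$ gives $\mathbb EF\to f_\beta(\nu)$.

If $\nu\to\infty$, the state at $s_N$ is unknown, but that expectation is at most $\mathbb E\max_kq_k$. A Poisson point lowers $\sum_kq_k^2$ by at least $2p(1-p)(q_k-q_{k+1})^2$. Since $\sum_kq_k\le1$, a maximum of height $h$ is followed within $2/h$ steps by an entry at most $h/2$. Hence
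$$\sum_k(q_k-q_{k+1})^2\ge\tfrac18(\max_kq_k)^3.$$
The maximum never increases. Equation (9) and $\inf r_k>0$ thus give $\mathbb E(\max_kq_k)^3\le C/T'$, with $C$ independent of $K$ and $T$. Letting $T\to\infty$ proves $\mathbb EF\to0$. ∎

### A. GOE

The small-$\nu$ statement is the expansion $n_1(\tau)=1-r_1\tau+o(\tau)$. For the decay, Lemma 1 gives $R(n)=\sum_{k\le n}r_k^{-1}\asymp n^{1/3}$. The Laplace transform of $n_1$ obeys
$$\frac1{\hat n_1(\mu)}=\inf_{\varphi_1=1}\sum_k\big[r_k(\varphi_{k+1}-\varphi_k)^2+\mu\varphi_k^2\big].$$
The trial function $\varphi_k=(1-R(k-1)/R(n))_+$ bounds the infimum by $1/R(n)+\mu n$. Any trial function either stays above $1/2$ on the first $n$ sites or falls to $1/2$ there. This gives the lower bound $\frac14\min(\mu n,1/R(n))$. Taking $n\asymp\mu^{-3/4}$ yields $\hat n_1(\mu)\asymp\mu^{-1/4}$ for $\mu\le1$.

By the spectral theorem, $n_1$ is nonincreasing. Hence $\tau n_1(\tau)\le e\,\hat n_1(1/\tau)\le C\tau^{1/4}$. It follows that $\hat n_1(\mu)\le C'\tau^{1/4}+n_1(\tau)/\mu$, and choosing $\mu=c/\tau$ with $c$ small gives the matching lower bound. Thus $n_1(\tau)\asymp\tau^{-3/4}$, which proves (a).

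### B. GUE

Let $x_i=\sqrt D\,E_i$, where $E_i$ are the ordered eigenvalues of $H_0$. Their density is $\mathcal Z^{-1}\mathcal V^2e^{-|x|^2/2}$, with $\mathcal V=\prod_{i<j}(x_j-x_i)$. Both $\mathcal V$ and $\mathcal V_k=\sum_{i\le k}\partial_i\mathcal V$ are harmonic and homogeneous. They are therefore eigenfunctions of $\nabla^2-x\cdot\nabla$, with eigenvalues differing by one.

The function $\mathcal V_k$ vanishes on every wall of the ordered chamber except $x_k=x_{k+1}$. There it equals $-\mathcal V_0$, where $\mathcal V=(x_{k+1}-x_k)\mathcal V_0$. Green's identity gives
$$\int\mathcal V\mathcal V_k\,e^{-|x|^2/2}dx=-\sqrt2\int_{x_k=x_{k+1}}\mathcal V_0^2\,e^{-|x|^2/2}dS.$$
By integration by parts, the left side is $\frac12\mathcal Z\,\mathbb E\sum_{i\le k}x_i$. The right side is $-2\mathcal Z$ times the coefficient of $x^2$ in the density of $x_{k+1}-x_k$ at small gap $x$. Converting to edge units and using Lemma 3,
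$$\kappa_k=-\frac14\lim_{D\to\infty}\mathbb E(E_1+\dots+E_k)=\frac k2.$$
Thus $r_k=3k/(2\pi)$. Equation (5) is solved by $n_k=\gamma^{k-1}/(1+\gamma)^k$ with $\gamma=3\tau/(2\pi)$. Since $c_2=2/3$, this proves (b).

## IV. Comparison with earlier results

The constants can be checked in two ways. In the bulk, with mean spacing $\bar\Delta$, the small-gap amplitudes are $\pi^2/(6\bar\Delta^2)$ for the GOE and $\pi^2/(3\bar\Delta^3)$ for the GUE. Inserting them formally into Eq. (4) gives
$$r\bar\Delta=\tfrac\pi4\Gamma(\tfrac34)\,C(0)^{3/4}\bar\Delta^{1/2}\quad(\beta=1),\qquad r\bar\Delta=\pi C(0)\quad(\beta=2),$$
where $C(0)=2/(\beta\bar\Delta^2)$. These are Wilkinson's dissipation coefficients, in the form quoted in Ref. [6]. At the GUE edge, the case $k=1$ of $\kappa_k=k/2$ agrees with the first-gap coefficient found by Perret and Schehr [15].

## V. Conclusion

We have found the large-$D$ mean ground-state fidelity of the sweep (1) at all speeds, for both Gaussian ensembles. The two classes have the same typical susceptibility, but their dynamical stability is set by its tail. As a result, the GOE threshold lies below the GUE threshold by a factor $D^{1/6}$.

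The error in Eq. (6) is additive, so the power $\nu^{-3/8}$ is a statement about the limiting function. The proof also uses Gaussianity and the decrease of the effective speed as $\lambda\to\infty$. Other protocols, non-Gaussian matrices and SYK-type models are not covered.

## Appendix A: Edge estimates

Write $G(s,z)=(\mathcal H(s)-z)^{-1}$ and $d(s)=\min(1,\Delta_1,\dots,\Delta_K)$.

**Lemma 2.** *For $z=E+i$ with $|E|\le D$, and each $n\ge0$, $\|\partial_s^nG\|_{\rm HS}\prec|z|^{(n+1)/4}$.*

*Proof.* Rigidity puts $O_\prec(\sqrt{1+|E'|})$ levels in a unit interval at $E'$. This gives the case $n=0$. The bound also holds in all moments, since $\|G\|_{\rm HS}^2\le D$.

Write $H_0=D^{-1/2}\sum X_\mu T_\mu$ and $H_1=D^{-1/2}\sum Y_\mu T_\mu$. Here $X,Y$ are standard Gaussian vectors and $\operatorname{tr}T_\mu T_{\mu'}=(2/\beta)\delta_{\mu\mu'}$. At $s=0$, $G$ depends only on $X$. Iterating the inequality $\sum_\mu\|MT_\mu M'\|_{\rm HS}^2\le2\|M\|_{\rm HS}^2\|M'\|_{\rm HS}^2$ gives
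$$\|\nabla^jG\|_{\rm HS}\le C_jL^j\|G\|_{\rm HS}^{j+1}.$$

The derivative $L\partial_s$ acts as $\mathcal R=Y\cdot\nabla_X-X\cdot\nabla_Y$. For a symmetric $j$-tensor $\Phi(X)$, let $I_j(\Phi)$ be its contraction with the Wick power $:\!Y^{\otimes j}\!:$. With $\nabla^*$ the Gaussian divergence,
$$\mathcal RI_j(\Phi)=I_{j+1}(\operatorname{Sym}\nabla\Phi)-jI_{j-1}(\nabla^*\Phi).$$
Hypercontractivity gives $\|I_j(\Phi)\|_{L^p}\le C\|\Phi\|_{L^p}$. By Meyer's inequalities [16], $\nabla^*$ is bounded from the Gaussian Sobolev space $W^{i+1,p}$ to $W^{i,p}$. Both bounds hold for Hilbert-space-valued functions, with constants independent of dimension. Hence $\|\mathcal R^nG\|_{L^p}\le C\sum_{j\le n}\|\nabla^jG\|_{L^p}$ for every $p\ge2$. Divide by $L^n$ and use stationarity and Markov's inequality. ∎

For other spectral parameters we use the identity
$$G'(z)=[1+(z-i)G(z)]\,G'(i)\,[1+(z-i)G(z)].$$
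Also, $e_k'=-(e_k-i)^2\operatorname{tr}P_kG'(i)$. Let $R_k=(\mathcal H-e_k)^{-1}(1-P_k)$. Contour integration on circles of radius $d/2$ gives
$$|e_k'|\prec1\quad(k\le K+2),\qquad\|P_k^{(n)}\|\prec d^{-n},\quad\|R_k^{(n)}\|\prec d^{-n-1}\quad(k\le K).\tag{A1}$$

**Lemma 3.** *The density of $\Delta_k$ is $x^\beta h_D(x)$, with $h_D$ nonincreasing and log-concave. As $D\to\infty$ and $x\to0$ in any manner, $h_D(x)\to\kappa_k\in(0,\infty)$. For fixed $j\ne k$ and $x,y\le1$,*
$$\mathbb P(\Delta_k\le x,\ \Delta_j\le y)\le C(xy)^{\beta+1}.\tag{A2}$$

*Proof.* Condition on the midpoint $\bar e$ of the pair and on the other levels. The gap then has density proportional to
$$x^\beta\,e^{-\beta x^2/(8L^2)}\prod_{j\ne k,k+1}\Big(1-\frac{x^2}{4(e_j-\bar e)^2}\Big)_+^\beta.\tag{A3}$$
This gives monotonicity. The ordered level density stays log-concave when factors $\Delta_k^\beta$ are removed, and marginals of log-concave functions are log-concave (Prékopa).

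Log-concave densities that converge weakly to a density converge locally uniformly inside its support [17]. Thus $h_D$ converges on some interval $(0,b)$ to a positive limit. Concavity then gives $0\le\log h_D(0)-\log h_D(x)\le Cx$ near zero, uniformly in $D$. This proves the convergence to $\kappa_k$.

Likewise, the joint density of two gaps, divided by $(xy)^\beta$, is log-concave. It is bounded above and below on a fixed ball, uniformly in large $D$. Concavity bounds it above on bounded sets, which gives Eq. (A2). ∎

*Proof of Lemma 1.* Let $h=\lim h_D$, and let $x_0$ be the point where $h$ falls below $\kappa_k/e$. Then $e^{-1}\mathbf 1_{x<x_0}\le h/\kappa_k\le e^{1-x/x_0}$. The limiting gaps therefore satisfy, with $C$ independent of $k$,
$$\mathbb E\Delta_k^\infty\le C\kappa_k^{-1/(\beta+1)},\qquad\mathbb P(\Delta_k^\infty\le x)\le\kappa_kx^{\beta+1}.$$
By Eq. (8) and Borel–Cantelli, $\sup_k\Delta_k^\infty<\infty$ almost surely. Hence $\inf\kappa_k>0$. The dyadic lower bound follows from $\mathbb E(e_{2n}^\infty-e_n^\infty)\ge cn^{2/3}$ and Hölder's inequality.

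For $\beta=1$, choose $b$ so that the event $\mathcal A=\{e_1^\infty\ge-b,\ e_{n+1}^\infty\le bn^{2/3}\}$ has probability at least $1/2$ for all $n$. Then $\mathbb E[(\Delta_k^\infty)^2;\mathcal A]\ge1/(16\kappa_k)$. On the other hand, Eq. (8) gives
$$\sum_{k\le n}\mathbb E[(\Delta_k^\infty)^2;\mathcal A]\le2\iint_{-b<x<y<bn^{2/3}}\mathbb P\big((x,y)\text{ is empty}\big)\,dx\,dy\le Cn^{1/3}.\qquad∎$$

**Lemma 4.** *Let $D^c\le|t|\le\pi L/2$, and take the entries of $G(\bar s+t,z)$ in the eigenbasis at $\bar s$. For fixed $k$ and $z=E+i$ with $|E|\le D$,*
$$|G_{kk}|\prec(t^4+|z|)^{-1}.$$
*At $z=i$, for all $j\ne l$, we have $|G_{jj}|\prec1/\mu_j$ and $|G_{jl}|\prec t^2/(\mu_j\mu_l)$, where $\mu_j=t^4+j^{2/3}$.*

*Proof.* Apply the Schur complement to one or two indices in Eq. (3). The removed columns of $V$ are independent of the minor. Their quadratic forms in its resolvent differ from their conditional means by $O_\prec(|z|^{1/4})$, the bound on its Hilbert–Schmidt norm. Removing the indices changes the trace by $O(1)$, by interlacing. By Eq. (7), the inverse of the block of $G$ has entries
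$$\delta_{jl}\Big[e_j\cos\theta+L^4\frac{(1-m\cos\theta)^2}m\Big]+O_\prec(t^2|z|^{1/4}).$$
Since $|1-m\cos\theta|\ge\max(1-\cos\theta,\frac12|1-m|)$, the second term in the bracket has modulus at least $c(t^4+|z|)$. It dominates the error, which proves the first bound.

At $z=i$ that term is $L^4(1-\cos\theta)^2+O(t^2)$. By rigidity the bracket has modulus at least $c\mu_j$. Inverting the $2\times2$ block gives the other bounds. ∎

**Resampling.** In Eq. (3), replace $\Lambda$ and the $\{k,k+1\}$ block of $V$ by independent copies. The new family $\tilde{\mathcal H}$ has the original spectral law and is independent of $(\Lambda,\mathbf a_k(\bar s))$. By rigidity, $\pm(\tilde{\mathcal H}-\mathcal H)\le\Theta$ for a diagonal matrix with $\Theta_j\prec\hat\jmath^{-1/3}+|t|\mathbf 1_{j\in\{k,k+1\}}$. Lemma 4 gives
$$\|\Theta^{1/2}G(i)\Theta^{1/2}\|\prec\max_j\frac{\Theta_j}{\mu_j}+t^2\sum_j\frac{\Theta_j}{\mu_j^2}\prec t^{-2}.$$
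Take $M=D^\alpha$. When $\mathcal H\ge-M/2$, we have $(\mathcal H+M)^{-1}\le\operatorname{Re}G(i)+2M\operatorname{Im}G(i)$. Hence $\Theta\le O_\prec(Mt^{-2})(\mathcal H+M)$. Since $\alpha$ is arbitrary, the min–max principle gives
$$|\tilde e_j(\bar s+t)-e_j(\bar s+t)|\prec t^{-2},\qquad j\le K+2.\tag{A4}$$

## Appendix B: Proof of Proposition 3

We use a commutator argument in the spirit of Kato's theory of smooth operators [10]. Let $Q=P_k(\bar s)$ and
$$\mathcal M(s)=\frac1{2\pi}\int G(s,E+i)^*\,Q\,G(s,E+i)\,dE.$$
Residues give $i[\mathcal H,\mathcal M]=2\mathcal M-Q$. Along any solution, therefore,
$$\varepsilon^{-1}\langle Q\rangle=-\partial_s\langle\mathcal M\rangle+\langle\mathcal M'\rangle+2\varepsilon^{-1}\langle\mathcal M\rangle.$$
Equation (10) follows by integration once we show, with $t=s-\bar s$,
$$\|\mathcal M\|\prec t^{-4},\qquad\|\mathcal M'\|\prec|t|^{-3}.\tag{B1}$$

The range $|E|>D$ contributes $O(D^{-1})$ and $O(D^{-3/2})$ to these norms, which is acceptable. Split the rest into dyadic shells $|z|\asymp2^j$, with contributions $\mathcal M_j$. The operator $2\pi\mathcal M_j$ has the same norm as the integral operator on that shell with kernel
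$$\langle u_k(\bar s),G(z)G(z')^*u_k(\bar s)\rangle=\frac{G_{kk}(z)-\overline{G_{kk}(z')}}{E-E'+2i}.$$
Lemma 4 and the Schur test give $\|\mathcal M_j\|\prec(t^4+2^j)^{-1}$.

Lemma 2 gives $\|\mathcal M_j^{(n)}\|\prec2^{j(n+6)/4}$. On an interval of length $h$, Taylor's formula implies
$$\|\mathcal M_j'\|\le C_n\big(h^{-1}\sup\|\mathcal M_j\|+h^{n-1}\sup\|\mathcal M_j^{(n)}\|\big).$$
Take $h=D^{-\alpha}2^{-j/4}$ and then $n$ large. This gives $\|\mathcal M_j'\|\prec2^{j/4}(t^4+2^j)^{-1}\le|t|^{-3}$. Summing over the $O(\log D)$ shells proves Eq. (B1). ∎

## Appendix C: Proofs of Propositions 1 and 2

We work on the event where rigidity and the finitely many needed bounds of Lemma 2 hold, with a loss $D^\alpha$ and $\alpha$ small. Off this event the set of crossings is declared empty. The notation $O^*(Y)$ means a bound $\zeta^{-C}Y$ with $C$ absolute. We fix $c_0$ so small that each $O^*(\delta^{1/2})$ below is at most $\zeta^5$, and that $\ell_0\ge\sqrt\ell$.

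**Two-level structure.** Suppose that at some point $\Delta_k\le2\eta$ and $a=|\mathbf a_k|\ge\zeta$, and the other gaps with index at most $K+1$ are at least $\zeta$. By Eq. (A1), the pair stays isolated within distance $3\rho$. Put $P=P_k+P_{k+1}$ and $\mathcal N=(\mathcal H-\bar e)P$, where $\bar e$ is the midpoint of the pair. Contour integration bounds their $n$th derivatives by $O_\prec(\zeta^{-n})$.

Let $\mathcal T'=[P',P]\mathcal T$ be Kato's transport [10]. On the initial range of $P$, write $\mathcal T^*\mathcal N\mathcal T=\frac12\mathbf b\cdot\boldsymbol\sigma$ with Pauli matrices. Since $PP'P=0$,
$$|\mathbf b|=\Delta_k,\qquad|\mathbf b'|=|\mathbf a_k|,\qquad\mathbf b\cdot\mathbf b'=\Delta_ka_\parallel,\qquad|\mathbf b^{(n)}|\prec\zeta^{-n}.$$
Hence $(\Delta_k^2)''=2a^2(1+o(1))$ on this interval. There is a unique minimum $s_*$, within $t_0$ of the initial point, and no other crossing within $2\rho$ of it.

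Define $\hat t=\Delta_ka_\parallel/|\mathbf a_k|^2$ and $\hat w=\Delta_k|a_\perp|/|\mathbf a_k|$. For $|s-s_*|\le t_0$, Taylor's formula gives
$$\hat t=s-s_*+O^*(\delta^2),\qquad\hat w=w+O^*(\delta^2),\qquad|\mathbf a_k|=a+O^*(\delta).\tag{C1}$$

**First moments.** A point with $\Delta_k\le2\eta$ lies in an interval of length $D^{-\alpha}\eta$ on which $\Delta_k\le4\eta$. By Lemma 3, an interval of length $\ell'\ge1$ contains such a point with probability at most $CD^\alpha\ell'\eta^\beta$. The same bound holds for its mean number of crossings. With high probability the window thus has at most $\zeta^{-3}$ crossings, and $d>2\eta$ for $\tau\le\zeta^3$.

Call the family *good* if, wherever $\Delta_k\le2\eta$ within distance one of the window, $|\mathbf a_k|$ and the other gaps are at least $3\zeta$. The same argument, with Eq. (A2) and the independence of $\mathbf a_k$, bounds the probability of failure by $CD^\alpha\ell\eta^\beta\zeta^{\beta+1}=CD^\alpha\zeta$. In a good family, every point with $d\le\eta$ is within $t_0$ of a crossing.

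Each crossing is followed by an interval of length $w/a$ on which $w\le\Delta_k\le2w$ and $|\mathbf a_k|\asymp a$. Since $\sqrt p\le Ca^2/y^4$,
$$\mathbb E\sum_{y>A}\sqrt p\le C\ell\delta^4\sum_k\mathbb E\big[|\mathbf a_k|^3\Delta_k^{-5};\Delta_k\ge A\delta\big]\le CA^{\beta-4}.$$
Using intervals of length $\delta/a$ instead shows that the crossings with $y\le A$ have bounded mean number. It also shows that those with extreme $a$, or with $\tau$ near an endpoint, have small mean number.

**Conditioning on a small gap.** Let $\mathbb P_{\bar s}$ be the law conditioned on $\Delta_k(\bar s)\le B'\delta$, with $B'$ fixed. Bounds of type $\prec$ remain valid under it. Let $\mathcal I$ be the event that $\sum_{j\ne k,k+1}(e_j-\bar e)^{-2}\le\zeta^{-3}$ at $\bar s$. By Eq. (A2) and rigidity, with $\mathbb P_{\bar s}$-probability tending to one, the other gaps are at least $3\zeta$ and $\mathcal I$ holds. On $\mathcal I$, the density (A3) is proportional to $x^\beta(1+o(1))$ on $[0,\rho]$.

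Let $\mathcal A$ be an event about the spectrum at $\bar s+t$, where $\rho\le|t|\le\pi L/2$. By Eq. (3), changing the gap within $[0,\rho]$ is equivalent to shifting two entries of $V$ by at most one. The conditional probabilities of $\mathcal A$ for any two such gaps therefore agree up to a factor $D^\alpha$ and an error $D^{-200}$. Averaging one gap over $[0,B'\delta]$ and the other over $[0,\rho]$ gives
$$\mathbb P_{\bar s}(\mathcal I\cap\mathcal A)\le CD^\alpha\rho^{-\beta-1}\mathbb P(\mathcal A)+D^{-100}.\tag{C2}$$
We have $\rho^{-\beta-1}\ell_0\eta^\beta\le\zeta$ and $\rho^{-\beta-1}\ell_0\le\zeta^3\ell$. The first-moment argument now shows that, with $\mathbb P_{\bar s}$-probability tending to one,
$$d\ge2\eta\ \text{ for }\rho\le|t|\le2\ell_0,\qquad\int_{\rho\le|t|\le2\ell_0}d^{-\beta-1}\,dt\le\zeta\ell.\tag{C3}$$

**Poisson limit.** We use the Palm form of the Chen–Stein method [18]. Related limits for the smallest gaps of a single matrix are in Ref. [9].

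The vector $\Delta_k\mathbf a_k/|\mathbf a_k|$ is independent of $|\mathbf a_k|$. Near the origin its density tends to $\kappa_k/|S^\beta|$, where $|S^\beta|$ is the area of the unit sphere. Its first component is $|\mathbf a_k|\hat t$, and the rest has length $\hat w$. As $b_\beta=|S^{\beta-1}|/|S^\beta|$,
$$\frac\ell\delta\,\mathbb P\Big(\frac{\hat t}\delta\in du,\ \frac{\hat w}\delta\in dy,\ |\mathbf a_k|\in da\Big)\to b_\beta\kappa_k\,ay^{\beta-1}du\,dy\,\mathbb P(|\mathbf a_k|\in da).\tag{C4}$$

Let $\Pi$ be the process of crossings. Let $\phi,g\ge0$ be continuous and compactly supported in $0<\tau<T$, $y\ge0$, $a>0$, and put $\mathcal L(\Pi)=e^{-\int g\,d\Pi}$. With a continuous, compactly supported probability density $\vartheta$, set
$$W_k(s)=\delta^{-1}\vartheta(\hat t/\delta)\,\phi(\tau,k,\hat w/\delta,|\mathbf a_k|).$$
By Eq. (C1), integrating $W_k$ across a crossing $\xi$ gives $\phi(\xi)+o(1)$. By Eq. (A2), points where another gap is below $3\zeta$ contribute $o(1)$ in mean. Thus
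$$\mathbb E\sum_{\xi\in\Pi}\phi(\xi)\mathcal L(\Pi\setminus\xi)=\sum_k\int\mathbb E\big[W_k(\bar s)\mathcal L(\Pi^{\bar s})\big]\,d\bar s+o(1),\tag{C5}$$
where $\Pi^{\bar s}$ omits the points within $\rho$ of $\bar s$.

For a suitable $B'$, the measure $\ell W_k(\bar s)\,d\mathbb P$ is bounded by $C\,d\mathbb P_{\bar s}$. Resample at $\bar s$ as in Appendix A. With high probability the new family is good, and neither family has a crossing with $\rho\le|t|\le2\ell_0$. The new family has none closer to $\bar s$ either.

For $|t|\ge\ell_0$, Eq. (A4) shows that the gaps of the two families differ by $O^*(\delta^2)$. Near a crossing, both functions $\Delta_k^2$ have third derivatives $O^*(1)$. By interpolation, their second derivatives differ by $O^*(\delta^{2/3})$. Strict convexity then matches the crossings with bounded $y$ one to one. Their marks differ by $o(1)$, since $2a^2=(\Delta_k^2)''+O^*(\delta)$.

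We may therefore replace $\Pi^{\bar s}$ in Eq. (C5) by the resampled process, which is independent of $W_k(\bar s)$. By Eq. (C4), the right side becomes $\mathbb E\mathcal L(\Pi)\int\phi\,d\mathfrak m+o(1)$. Apply this with $ug$ in place of $g$ and $\phi=ge^{-ug}$:
$$\partial_u\mathbb Ee^{-u\int g\,d\Pi}=-\mathbb Ee^{-u\int g\,d\Pi}\int ge^{-ug}\,d\mathfrak m+o(1).$$
Integration over $0\le u\le1$ gives the Poisson Laplace functional. With the first-moment bounds, this proves Proposition 1. ∎

**Evolution between crossings.** Choose $u=u_k$ with $\langle u,u'\rangle=0$. Set $\phi_1=i\varepsilon R_ku'$, $\phi_2=i\varepsilon R_k\phi_1'$ and $\omega=\varepsilon\langle u',R_ku'\rangle\in\mathbb R$. Direct substitution gives
$$(i\varepsilon\partial_s-\mathcal H+e_k-\varepsilon\omega)(u+\phi_1+\phi_2)=\varepsilon\,[i\phi_2'-\omega(\phi_1+\phi_2)].$$
On a stretch with $d\ge\eta$, Eq. (A1) and Duhamel's formula imply
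$$\Big\|U(s',s)u(s)-e^{-i\int(e_k/\varepsilon-\omega)}u(s')\Big\|\prec\frac{\delta^2}{d(s)^2}+\frac{\delta^2}{d(s')^2}+\delta^4\int d^{-5},\qquad|\omega|\prec\frac{\delta^2}{d^3}.\tag{C6}$$
Over the whole window, $\delta^4\int_{d\ge\eta}d^{-5}$ has mean $O(\zeta^{4-\beta})$. Each endpoint $s_*\pm t_0$ contributes $O_\prec(\zeta^4)$.

**Evolution through a crossing.** On $|s-s_*|\le t_0$, replace the evolution of the pair by transport with $\mathcal T$ and the two-level Hamiltonian $\bar e+\frac12\mathbf b\cdot\boldsymbol\sigma$. The error is at most $\int\|\mathcal T'\|=O^*(\delta)$. The other levels with index at most $K$ follow adiabatically with the same error.

Remove the scalar phase, linearize $\mathbf b$ and freeze $\varepsilon$. Since $\chi\ge c\zeta^{12}$ at every crossing, this costs another $O^*(\delta)$. The generators $\mathbf b\times\mathbf b'/|\mathbf b|^2$ of parallel transport for the exact and linearized models differ by $O^*(1)$. Their transported eigenvectors therefore also agree up to $O^*(\delta)$.

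The linearized model has transition probability $e^{-\pi w^2/(2a\varepsilon)}=p$ over the whole line [19]. In that model, the first-order version of the above expansion has absolute constants. It shows that the adiabatic amplitudes, with dynamical phases removed, change by
$$O\big(\varepsilon/(at_0^2)\big)=O(\zeta^5)\ \text{ on }|s-s_*|\ge t_0,\qquad O(a\varepsilon/w^2)\ \text{ on the whole line}.\tag{C7}$$

There are at most $\zeta^{-3}$ crossings, so the approximation errors sum to $o(1)$. Replacing a crossing by a diagonal unitary costs at most $2\sqrt p$. For a crossing on bond $K$, the transferred component stays orthogonal to the images of the first $K$ levels, by unitarity. This proves Proposition 2. ∎

Finally, suppose $\nu<\zeta^3$. The first-moment argument gives $d\ge\zeta\delta$ throughout, with high probability. The expansion behind Eq. (C6) then applies to the whole sweep, with $\delta^2$ replaced by $\nu\delta^2$. Its boundary terms are $O_\prec(\zeta)$, and its integral term has mean $O(\nu^2\zeta^{\beta-4})$. Hence $F\to1$.

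## Appendix D: Proof of Proposition 4

**Step 1: an auxiliary crossing.** Put $k=l$. Fix a small $\iota>0$ and a large $B$, and let $J=(s_j+\iota\ell,\,s_j+2\iota\ell)\subset(s_j,s_{j-1})$. Let $\mathcal B_s$ be the event that, at $s$,
$$B\delta\le\Delta_k\le2B\delta,\qquad1\le|\mathbf a_k|\le2,\qquad|a_\perp|\ge|\mathbf a_k|/2,$$
and put $Y=\delta^{-1}\int_J\mathbf 1_{\mathcal B_s}\,ds$.

By Eq. (C1), a crossing contributes asymptotically $B\,\mathfrak h(y/B,a)$ to $Y$. Here $\mathfrak h$ is a fixed nonzero function that is bounded, compactly supported and almost everywhere continuous. By Proposition 1, $Y$ converges to a Poisson sum with mean of order $\iota B^{1+\beta}$ and variance $O(\iota B^{2+\beta})$. The means converge by Eq. (C4). Since $Y\ge0$,
$$\limsup_{D\to\infty}\mathbb E\,|Y/\mathbb EY-1|\le C(\iota B^\beta)^{-1/2}.\tag{D1}$$
Up to this error, the expectation of any variable bounded by one equals its expectation given $\mathcal B_{\bar s}$, averaged over $\bar s\in J$. We apply this to $Z$.

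Given $\mathcal B_{\bar s}$, condition on the eigenvectors at $\bar s$, on $V$, and on all levels except the gap $x=\Delta_k(\bar s)$. On $\mathcal I$, the variable $\xi=x/(B\delta)\in[1,2]$ has density proportional to $\xi^\beta(1+o(1))$. By Eq. (3), the families for two values of the gap differ by
$$\mathcal H_x-\mathcal H_{x_0}=\tfrac12(x-x_0)\cos(t/L)\,\big[P_{k+1}(\bar s)-P_k(\bar s)\big].\tag{D2}$$

Call $x$ *admissible* if its family has the following properties.

1. It is good, $\mathcal I$ holds, and it satisfies the bounds of Lemma 2, Propositions 2 and 3, and Eq. (C3).
2. At the points $0,s_0,\dots,s_N$ we have $d\ge\sqrt\delta$.
3. The sum of $\sqrt p$ over the crossings in $(s_j,s_j+2\iota\ell)$ is at most $\sqrt\iota$.

Property 2 holds with high conditional probability by Eq. (C2). Property 3 fails with limiting unconditional probability $O(\sqrt\iota)$, by Proposition 1. Equation (D1) transfers the unconditional statements to the conditioned law. The average probability of an inadmissible $x$ is therefore $O(\sqrt\iota+(\iota B^\beta)^{-1/2})+o(1)$.

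**Step 2: the distant evolution does not depend on $x$.** Let $x_0$ and $x$ be admissible. Consider an interval in $[0,s_0]$ with $|t|\ge\ell_0$. There $\varepsilon\ge c\delta^2$. Differentiate the inner product of a solution for $x$ with a solution for $x_0$. By Eq. (D2), Cauchy–Schwarz and Proposition 3, the propagators on this interval satisfy
$$\|U_x-U_{x_0}\|\prec B\delta\,(\ell_0^{-2}+\delta^{-2}\ell_0^{-3})=O^*(\delta^2).\tag{D3}$$
This includes the entire evolution before the window.

At $0,s_0,\dots,s_N$ and $\bar s\pm\ell_0$, choose the first $K$ eigenvectors by parallel transport in $x$. They vary by $o(1)$, since $B\delta\ll d$ there. Hence $\psi(s_j)$ and $X_{j-1}$ also vary by $o(1)$.

By property 3, the evolution from $s_j$ to $\bar s-\ell_0$ preserves each of the first $K$ levels up to $O(\sqrt\iota)+o(1)$. On $|t|\le\ell_0$, use Eqs. (C6) and (C7). Outside the interval $|s-s_*|\le t_0$ around the auxiliary crossing, Eq. (C3) and the two-level structure give $\delta^2\int d^{-3}=O(\zeta)$. So $\omega$ and the errors in Eq. (C6) are negligible. The auxiliary crossing itself is adiabatic up to $O(B^{-2})$.

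Consequently, for all admissible $x$,
$$Z=Z_0\,e^{i\Phi(x)}+O(\sqrt\iota+B^{-2})+o(1),\qquad\Phi=\int_{-\ell_0}^{\ell_0}\frac{e_l-e_{l'}}\varepsilon\,dt+\Gamma_l-\Gamma_{l'},\tag{D4}$$
where $Z_0$ is bounded and independent of $x$. The geometric phases $\Gamma_h$ are constant for $\beta=1$. For $\beta=2$, Stokes' theorem gives, up to orientation, $\partial_x\Gamma_h=i\int\operatorname{tr}P_h[\partial_xP_h,\partial_tP_h]\,dt$.

**Step 3: the phase oscillates.** We estimate the derivative of $\Phi$ of order $n=\beta+2$, for every $x\in[B\delta,2B\delta]$. One admissible $x_0$ suffices for this. By Eq. (D2) and the resolvent identity, the needed joint $(x,t)$ derivatives of $G(i)$ are $O_\prec(1)$ for $|x|\le\rho$.

For $\rho\le|t|\le\ell_0$, analytic perturbation theory gives $|\partial_x^ne_h|\le Cd^{1-n}$ for $h\le K$. By Eq. (C3), its integral is $O(\zeta\ell)=o(x^{-\beta})$.

For $|t|\le\rho$, the midpoint and the levels outside the pair have derivatives $O^*(1)$. The matrix $\mathcal N(x,t)$ vanishes at the origin, and its derivatives of order $i$ are $O_\prec(\zeta^{-i})$. The quadratic part of $\Delta_k^2=2\operatorname{tr}\mathcal N^2$ is
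$$\Delta_0^2=(x+a_\parallel t)^2+|a_\perp|^2t^2.$$
On $\mathcal B_{\bar s}$, both $\Delta_0$ and $\Delta_k$ are comparable to $r=|x|+|t|$. Taylor's formula gives $\partial_x^n(\Delta_k-\Delta_0)=O^*(r^{2-n})$, whose integral is again $o(x^{-\beta})$.

The function $\partial_x^2\Delta_0=|a_\perp|^2t^2/\Delta_0^3$ is homogeneous of degree $-1$, with tails $|a_\perp|^2/(|\mathbf a_k|^3|t|)$. Rescaling $t$ by $x$ in its truncated integral and differentiating gives
$$\int_{\mathbb R}\partial_x^3\Delta_0\,dt=-\frac{2|a_\perp|^2}{|\mathbf a_k|^3x},\qquad\int_{\mathbb R}\partial_x^4\Delta_0\,dt=\frac{2|a_\perp|^2}{|\mathbf a_k|^3x^2}.$$
These integrals converge absolutely and come from $|t|=O(x)$, where $\varepsilon$ is constant up to a factor $1+o(1)$. The gap $\Delta_k$ enters $e_l-e_{l'}$ with coefficient $-1$ or $-\frac12$. The dynamical part of $\Phi$ therefore has $n$th derivative in $\xi$ of modulus at least $cx^2/\delta^2\ge cB^2$.

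For $\beta=2$ we must also bound the geometric phases. The projectors of the pair are $\frac12P\mp\mathcal N/\Delta_k$. For $|t|\le\rho$, derivatives of $\mathcal N$ of order $i$ are bounded by $Cr^{1-i}$, so those of the projectors are bounded by $Cr^{-i}$. Together with Eqs. (A1) and (C3), this gives
$$|\partial_x^4\Gamma_h|\le Cx^{-4}+O_\prec(\eta^{-2}\zeta\ell)\le C'x^{-4}.$$
Thus $\partial_\xi^4\Gamma_h=O(1)$, which is negligible against $B^2$.

Van der Corput's lemma [20] bounds an oscillatory integral with a fixed smooth amplitude by $CM^{-1/n}$ when $|\Phi^{(n)}|\ge M$ and $n\ge2$. Hence
$$\Big|\int_1^2e^{i\Phi}\,\xi^\beta\,d\xi\Big|\le CB^{-2/(\beta+2)}.$$
Combining this with Eqs. (D1) and (D4),
$$\limsup_{D\to\infty}|\mathbb EZ|\le C\big[\sqrt\iota+(\iota B^\beta)^{-1/2}+B^{-2/(\beta+2)}\big].$$
Let $B\to\infty$ and then $\iota\to0$. ∎

## References

[1] J. Telles de Miranda and T. Micklitz, *Spectral edge rigidity of quantum chaotic states*, arXiv:2608.16847.

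[2] A. Altland, J. van der Heijden, T. Micklitz, M. Rozali, and J. Telles de Miranda, arXiv:2505.18957.

[3] P. Sierant, A. Maksymov, M. Kuś, and J. Zakrzewski, Phys. Rev. E **99**, 050102 (2019).

[4] M. Wilkinson, J. Phys. A **21**, 4021 (1988); **22**, 2795 (1989).

[5] D. R. Mitchell, C. Adami, W. Lue, and C. P. Williams, arXiv:quant-ph/0409088.

[6] M. A. Skvortsov, arXiv:cond-mat/0211200.

[7] I. Lovas, A. Grabarits, M. Kormos, and G. Zaránd, arXiv:1910.05635.

[8] S. Jansen, M.-B. Ruskai, and R. Seiler, J. Math. Phys. **48**, 102111 (2007); J. Cunningham, arXiv:2612.04827.

[9] G. Ben Arous and P. Bourgade, arXiv:1010.1294; R. Feng, G. Tian, and D. Wei, arXiv:1901.01567.

[10] T. Kato, J. Phys. Soc. Jpn. **5**, 435 (1950); Studia Math. **31**, 535 (1968).

[11] L. Erdős, H.-T. Yau, and J. Yin, Adv. Math. **229**, 1435 (2012).

[12] J. Ramírez, B. Rider, and B. Virág, J. Amer. Math. Soc. **24**, 919 (2011); B. Virág, *Operator limits of random matrices*, Proc. ICM (2014).

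[13] P. J. Forrester and E. M. Rains, MSRI Publ. **40**, 171 (2001).

[14] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, SIAM J. Comput. **26**, 1510 (1997).

[15] A. Perret and G. Schehr, J. Stat. Phys. **156**, 843 (2014).

[16] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. (Springer, 2006), Sec. 1.5.

[17] M. Cule and R. Samworth, Electron. J. Stat. **4**, 254 (2010).

[18] A. D. Barbour and T. C. Brown, Stochastic Process. Appl. **43**, 9 (1992).

[19] C. Zener, Proc. R. Soc. London A **137**, 696 (1932).

[20] E. M. Stein, *Harmonic Analysis* (Princeton University Press, 1993), Ch. VIII.
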